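\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{\Large\bf The Optimal Variance Inflation in the Partially Linear Model, with Known and Unknown Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
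\maketitle

\begin{abstract}\small
Cui, Lu and Peng (2014) estimate $\beta$ in the model $Y=X^\top\beta+g(Z)+\varepsilon$ by giving every block of $I$ neighboring observations its own intercept. The variance of their estimator exceeds the efficiency bound by the factor $I/(I-1)$. We determine how close to one such a factor can be brought by any method. Let $Z$ have dimension $q$ and an arbitrary law on the unit cube, and let $g$ and $\E(X|Z)$ have H\"older smoothness $\alpha$ and $\gamma$, with $\alpha+\gamma>q/2$. The minimax factor for the mean squared error is $1+\Theta(n^{-(2s-q)/(2s+q)})$, where $s$ is $\alpha+\gamma$ clipped to the interval $[2\alpha-q/2,\,2\alpha+q/2]$. We also construct one closed-form estimator that does not use $\alpha$, $\gamma$ or any variance. With normal errors and constant $\Var(X|Z)$, it attains this order when $|\alpha-\gamma|\ge q/2$ and loses an explicit power of $\log n$ otherwise. We prove that exactly this power is unavoidable. For scalar $Z$ and two derivatives, the excess $1/(I-1)$ is thus replaced by the optimal order $n^{-7/9}$, or $n^{-7/9}(\log n)^{8/9}$ when the smoothness is unknown.
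\end{abstract}

\section{Introduction}

A regression model has to trade interpretability against flexibility. Linear models are easy to read but may be misspecified, while fully nonparametric models are hard to estimate with several covariates. The partially linear model of Engle, Granger, Rice and Weiss (1986),
\begin{equation}\label{model}
Y_i=X_i^\top\beta+g(Z_i)+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
lies between the two. The observations are i.i.d., with $X_i\in\mathbb R^p$, $Z_i\in[0,1]^q$ and error variance $\sigma^2$. Write $m(Z)=\E(X|Z)$, $U=X-m(Z)$ and $\Sigma=\E(UU^\top)$. With normal errors, the efficiency bound for $\beta$ is $\sigma^2\Sigma^{-1}$.

Many root-$n$ estimators are available. Robinson (1988) and Speckman (1988) use kernels, and Yatchew (1997) and Wang, Brown and Cai (2011) use differences. Cui, Lu and Peng (2014) use block averages and obtain the limiting variance $\frac{I}{I-1}\sigma^2\Sigma^{-1}$ for blocks of fixed size $I$. Donald and Newey (1994) reach the bound with series estimators. Cattaneo, Jansson and Newey (2018) allow the number $k$ of series terms to be proportional to $n$. They require that the smoothness indices of $g$ and $m$ add up to more than $q/2$, and under homoscedasticity they find the factor $(1-k/n)^{-1}$. Recent minimax results for this model with black-box learners (Gu, 2026; Hu and Simchi-Levi, 2026) concern the order of the whole risk, and so do not separate root-$n$ estimators.

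To compare inflation factors that tend to one, a second-order theory is needed. Linton (1995) expands the mean squared error of a kernel estimator and derives a bandwidth from the expansion. Golubev and H\"ardle (2000, 2002) prove bounds over all estimators when $X$ is unrelated to $Z$. In that case the second-order term is the minimax risk of estimating $g$. They obtain its constant for Sobolev classes and attain it adaptively; see also Dalalyan, Golubev and Tsybakov (2006). When $X$ depends on $Z$ there are two unknown functions, and their approximation errors interact, as Rice (1986) observed. We know of no published result that gives the minimax second-order term in this case, or the cost of adapting to it.

In this paper we find the order of both. There are three zones. If $m$ is much smoother than $g$, the order found by Golubev and H\"ardle persists. If the two indices differ by less than $q/2$, the product of the two approximation errors decides. If $m$ is much rougher than $g$, its smoothness no longer matters, because the part of $m$ that is not fitted removes more variance than it adds in squared bias. Adaptation costs a logarithmic factor in the middle zone and only there. The upper bounds hold in every dimension and for every law of $Z$, and the estimators are built from least squares fits within blocks.

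Section 2 reviews the result of Cui, Lu and Peng and presents the two estimators. Section 3 gives the matching lower bounds, and Section 4 discusses what remains open. The conditions and all proofs are in the Appendix.

\section{Estimating the partially linear model by block fits}

\subsection{Review of the price of partial consistency}

A parameter shared by all observations can sometimes be estimated well although the model has many incidental parameters that cannot (Neyman and Scott, 1948; Fan, Peng and Huang, 2005). Cui, Lu and Peng (2014) apply this idea to (\ref{model}) with $q=1$. They sort the sample by $Z$, cut it into blocks of size $I$, and fit one intercept per block. Their Theorem 1 assumes that $g$, $m$ and the density of $Z$ have bounded second derivatives. It states that the least squares estimator satisfies
\begin{equation}\label{clp}
\sqrt n(\hat\beta-\beta)\stackrel{\mathcal L}{\longrightarrow}N\Big(0,\frac{I}{I-1}\sigma^2\Sigma^{-1}\Big).
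\end{equation}

For any estimator $\bar\beta$ and any class $\cP$ of laws, define the worst-case inflation
\[
\Delta_n(\bar\beta,\cP)=\sup_{\PP\in\cP}\ \frac{n}{p\sigma^2}\,\E\{(\bar\beta-\beta)^\top\Sigma(\bar\beta-\beta)\}-1 .
\]
This is the finite-sample counterpart of the excess $1/(I-1)$ in (\ref{clp}), and it includes the squared bias. We use three classes, all with $g$ of smoothness $\alpha>0$ and $m$ of smoothness $\gamma>0$:
\[
\cP_0(\alpha,\gamma)\subset\cP_N(\alpha,\gamma)\subset\cP(\alpha,\gamma).
\]
The largest is defined by conditions (a)--(d) of the Appendix, which restrict only moments of $\varepsilon$ and $U$. The class $\cP_N$ adds condition (e): the errors are normal and $\Var(X|Z)$ is constant. In both, the law of $Z$ is arbitrary. In $\cP_0$, the variables $Z,U,\varepsilon$ are independent, $Z$ is uniform, and $U$ and $\varepsilon$ are normal.

We assume throughout that $\alpha+\gamma>q/2$. Put
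\begin{equation}\label{rate}
\rho_n(\alpha,\gamma)=
\begin{cases}
n^{-2\alpha/(2\alpha+q)}, & \gamma\ge\alpha+q/2\quad\text{(zone I)},\\
n^{-(2\alpha+2\gamma-q)/(2\alpha+2\gamma+q)}, & |\gamma-\alpha|<q/2\quad\text{(zone II)},\\
n^{-(2\alpha-q)/(2\alpha)}, & \gamma\le\alpha-q/2\quad\text{(zone III)},
\end{cases}
\end{equation}
and
\begin{equation}\label{rate-ad}
\rho_n^{\rm ad}(\alpha,\gamma)=
\begin{cases}
\rho_n(\alpha,\gamma)\,(\log n)^{(2\alpha+2\gamma)/(2\alpha+2\gamma+q)} & \text{in zone II},\\
\rho_n(\alpha,\gamma) & \text{in zones I and III}.
\end{cases}
\end{equation}

\subsection{Estimation with known smoothness}

Fix a degree $r\ge0$. Let $J$ be the $q$th power of an integer, and divide $[0,1]^q$ into $J$ equal cubes. Let $P_J$ be the $n\times n$ projection that fits a separate polynomial of degree at most $r$ in each cube. It is well defined even if some cubes contain few observations or none. Bold letters denote the sample stacked in rows, and $\bI$ is an identity matrix. With $W_J=\bI-P_J$, the profile least squares estimator is
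\begin{equation}\label{block}
\hat\beta_J=(\bX^\top W_J\bX)^{-1}\bX^\top W_J\bY .
\end{equation}
We set $\hat\beta_J=0$ if $\bX^\top W_J\bX$ has an eigenvalue below one. The estimator in (\ref{clp}) has this form with $r=0$ and with cells of equal count in place of equal length.

\begin{thm}\label{known}
Let $\alpha,\gamma\le r+1$. There are constants $c_0,C>0$ such that, for all large $n$ and all $J\le c_0n$,
\begin{equation}\label{finite}
\Delta_n(\hat\beta_J,\cP(\alpha,\gamma))\le C\Big\{\frac Jn+J^{-2\alpha/q}+J^{-2\gamma/q}\big(nJ^{-2\alpha/q}-c_0\big)_+\Big\}.
\end{equation}
In particular, if $J$ is the smallest $q$th power above $C_0n\rho_n(\alpha,\gamma)$ and $C_0$ is a large enough constant, then
\[
\Delta_n(\hat\beta_J,\cP(\alpha,\gamma))=O\{\rho_n(\alpha,\gamma)\}.
\]
For this $J$, and for any $J=o(n)$ with $nJ^{-2(\alpha+\gamma)/q}\to0$, conditions (a)--(d) also give $\sqrt n(\hat\beta_J-\beta)\stackrel{\mathcal L}{\longrightarrow}N(0,\sigma^2\Sigma^{-1})$.
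\end{thm}

The limit law is essentially that of Donald and Newey (1994), and we record it for later use. The contribution of the theorem is the bound (\ref{finite}).

\medskip
\emph{Remark 1:} The constant subtracted in (\ref{finite}) creates zone III. Let $M$ and $G$ be the norms of the parts of $\bmm$ and $\bg$ that the blocks do not fit. The product bias adds at most a multiple of $M^2G^2/n^2$ to the risk. The unfitted part of $\bmm$ also lowers the variance by a multiple of $M^2/n^2$. Once $G$ is below a fixed constant, the second effect wins however large $M$ is. The usual balance of $J/n$ against the squared product bias, as in Linton (1995), gives the formula of zone II. In the interior of zone III it uses too many blocks by a power of $n$.

\subsection{Extension to unknown smoothness}

The best $J$ depends on $\alpha$ and $\gamma$. To avoid choosing it, we start from very small blocks. We then recover the information that they discard, one scale at a time, unless a test finds that the scale is biased.

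Let $k_l=\binom{q+r}{q}2^{lq}$, and let $L$ be the largest integer with $k_L\le n/\log^2n$. The matrices
\[
Q_0=P_1,\qquad Q_l=P_{2^{lq}}-P_{2^{(l-1)q}}\quad(1\le l\le L),\qquad W=W_{2^{Lq}}
\]
are mutually orthogonal projections with sum $\bI$. Let $d_l=\rank Q_l\le k_l$ and $d=\rank W$. The smallest blocks give
\[
S=\bX^\top W\bX,\quad \tilde\beta=S^{-1}\bX^\top W\bY,\quad \hat\Sigma=\frac Sd,\quad \hat\sigma^2=\frac{\|W(\bY-\bX\tilde\beta)\|^2}{d-p}.
\]
At each level $l=0,\ldots,L$ compute
\begin{align*}
S_l&=\bX^\top Q_l\bX, & \hat s_l&=\tr(\hat\Sigma^{-1}S_l),\\
T_l&=\bX^\top Q_l(\bY-\bX\tilde\beta), & R_l&=\min_{v\in\mathbb R^p}\|Q_l(\bY-\bX v)\|^2,
\end{align*}
and then
\[
\omega_l=\min\Big\{1,\frac{6pk_l}{\hat s_l}\Big\},\qquad
u_l=\min\Big\{1,\frac{|\hat s_l-pd_l|+|R_l/\hat\sigma^2-d_l|+\sqrt{k_l}}{k_l}\Big\}.
\]
The number $u_l$ measures how much of $m$ or $g$ is visible at level $l$. For a constant $A$, we say that level $l$ is \emph{kept} if
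\begin{equation}\label{keep}
T_l^\top\hat\Sigma^{-1}T_l\le A\,\hat\sigma^2\hat s_l\log(e/u_l).
\end{equation}
The estimator is
\begin{equation}\label{adaptive}
\hat\beta_{\rm ad}=\tilde\beta+V^{-1}\sum_{l\ \rm kept}\omega_lT_l,\qquad V=S+\sum_{l=0}^L\omega_lS_l .
\end{equation}
As before, it is set to $0$ if $S$ has an eigenvalue below one.

\begin{thm}\label{unknown}
There is a constant $A_p$, depending only on $p$, such that the following hold for every fixed $A\ge A_p$ and all $\alpha,\gamma\in(0,r+1]$ with $\alpha+\gamma>q/2$.
\begin{enumerate}[(i)]
\item Under conditions (a)--(d), $\sqrt n(\hat\beta_{\rm ad}-\beta)\stackrel{\mathcal L}{\longrightarrow}N(0,\sigma^2\Sigma^{-1})$.
\item $\Delta_n(\hat\beta_{\rm ad},\cP_N(\alpha,\gamma))=O\{\rho_n^{\rm ad}(\alpha,\gamma)\}$.
\end{enumerate}
\end{thm}

\emph{Remark 2:} Rule (\ref{keep}) is a test of the type of Hausman (1978), applied across scales in the spirit of Lepski (1990). A critical value of order $\log n$ at every level would put a logarithm into our bound in all three zones. The critical value in (\ref{keep}) falls to a constant when $m$ or $g$ is clearly visible. A false rejection is affordable at such a level: a visible $g$ makes the level of little use, and a visible $m$ supplies a variance reduction that pays for the mistake. The weight $\omega_l$ limits the harm done by a false acceptance.

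\section{Lower bounds for the partially linear model}

Both bounds below are proved on the smallest class $\cP_0$. They therefore apply to estimators that know $\sigma^2$, $\Sigma$ and the laws of $Z$, $U$ and $\varepsilon$.

\subsection{Known smoothness}

\begin{thm}\label{lower}
There is $c>0$ such that $\inf_{\bar\beta}\Delta_n(\bar\beta,\cP_0(\alpha,\gamma))\ge c\,\rho_n(\alpha,\gamma)$ for all large $n$, where the infimum is over all estimators.
\end{thm}

By Theorems \ref{known} and \ref{lower}, the minimax inflation has exact order $\rho_n$ on each of the three classes. For $q=1$ and $\alpha=\gamma=2$, the smoothness assumed in (\ref{clp}), this order is $n^{-7/9}$. The order $n^{-4/5}$ that holds when $X$ is unrelated to $Z$ is then out of reach.

\subsection{Unknown smoothness}

\begin{thm}\label{lower-ad}
Let $(\alpha,\gamma)$ lie in zone II. Obtain $(\alpha',\gamma')$ by strictly increasing the larger of the two indices, taken to be $\gamma$ in case of a tie. If a sequence of estimators satisfies
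\[
\Delta_n(\bar\beta,\cP_0(\alpha',\gamma'))\le n^{o(1)}\rho_n(\alpha',\gamma'),
\]
then $\Delta_n(\bar\beta,\cP_0(\alpha,\gamma))\ge c\,\rho_n^{\rm ad}(\alpha,\gamma)$ for some $c>0$ and all large $n$.
\end{thm}

Thus an estimator that has the right power of $n$ on an open set of indices pays the logarithmic factor in (\ref{rate-ad}) at every point of zone II in that set. In this sense Theorem \ref{unknown}(ii) cannot be improved. Logarithmic costs of adaptation are known for the leading term of the risk of functionals that cannot be estimated at rate root-$n$ (Efromovich and Low, 1996; Liu, Mukherjee, Robins and Tchetgen Tchetgen, 2021). Here the leading term is free of any such cost, and the logarithm appears in the second term.

\section{Discussion}

The factor $I/(I-1)$ in (\ref{clp}) is the cost of fitting many incidental parameters. Our results show how much of this cost belongs to the problem itself. Block least squares with about $1/\rho_n$ observations per parameter cannot be beaten in order. The estimator (\ref{adaptive}) needs only $O(\log n)$ block fits and does as well as is possible without knowledge of the smoothness.

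Some questions remain. We identify orders and not constants, whereas Golubev and H\"ardle obtain the constant when $X$ is unrelated to $Z$. Our fourth-moment condition on $U$ is conditional on $Z$, while that of Cui, Lu and Peng is unconditional. Condition (e) is used in Theorem \ref{unknown}(ii), and we do not know whether it can be removed. Finally, the proof gives a conservative value of $A_p$, and we have not studied the choice of $A$ numerically.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.
\item Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.
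\item Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. \emph{Econometric Theory} 34, 277--301.
\item Cui, X., Lu, Y. and Peng, H. (2014). Estimation of partially linear regression model under partial consistency property. arXiv:1401.2163.
\item Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. \emph{Ann. Statist.} 34, 169--201.
\item Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. \emph{J. Multivariate Anal.} 50, 30--40.
\item Efromovich, S. and Low, M. (1996). On optimal adaptive estimation of a quadratic functional. \emph{Ann. Statist.} 24, 1106--1125.
\item Engle, R. F., Granger, C. W. J., Rice, J. and Weiss, A. (1986). Semiparametric estimates of the relation between weather and electricity sales. \emph{J. Amer. Statist. Assoc.} 81, 310--320.
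\item Fan, J., Peng, H. and Huang, T. (2005). Semilinear high-dimensional model for normalization of microarray data. \emph{J. Amer. Statist. Assoc.} 100, 781--796.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Golubev, G. and H\"ardle, W. (2000). Second order minimax estimation in partial linear models. \emph{Math. Methods Statist.} 9, 160--175.
\item Golubev, G. and H\"ardle, W. (2002). On adaptive smoothing in partial linear models. \emph{Math. Methods Statist.} 11, 98--117.
\item Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\item Hausman, J. A. (1978). Specification tests in econometrics. \emph{Econometrica} 46, 1251--1271.
\item Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
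\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\item Linton, O. (1995). Second order approximation in the partially linear regression model. \emph{Econometrica} 63, 1079--1112.
\item Liu, L., Mukherjee, R., Robins, J. and Tchetgen Tchetgen, E. (2021). Adaptive estimation of nonparametric functionals. \emph{J. Mach. Learn. Res.} 22; arXiv:1608.01364.
\item Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.
\item Rice, J. (1986). Convergence rates for partially splined models. \emph{Statist. Probab. Lett.} 4, 203--208.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\item Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56, 931--954.
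\item Speckman, P. (1988). Kernel smoothing in partial linear models. \emph{J. Roy. Statist. Soc. B} 50, 413--436.
\item Wang, L., Brown, L. D. and Cai, T. T. (2011). A difference based approach to the semiparametric partial linear model. \emph{Electron. J. Stat.} 5, 619--641.
\item Yatchew, A. (1997). An elementary estimator of the partial linear model. \emph{Econom. Lett.} 57, 135--143.
\end{list}}

\section{Appendix: assumptions and proofs}
\renewcommand{\theequation}{A.\arabic{equation}}

Fix $p$, $q$, $\sigma^2>0$, a positive definite $\Sigma$ and a constant $K\ge3(\tr\Sigma)^2$. The conditions are as follows.
\begin{enumerate}[(a)]
\item $\E(\varepsilon|X,Z)=0$, $\E(\varepsilon^2|X,Z)=\sigma^2$ and $\E(\|U\|^4|Z)\le K$.
\item $Z$ takes values in $[0,1]^q$.
\item $g\in H^\alpha$ and each coordinate of $m$ is in $H^\gamma$. A function on $[0,1]^q$ is in $H^\alpha$ if its derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by $K$, and those of the highest order are H\"older with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $K$.
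\item $\E(UU^\top)=\Sigma$ and $\|\beta\|\le K$.
\item Given $(X,Z)$, $\varepsilon$ is $N(0,\sigma^2)$, and $\E(UU^\top|Z)=\Sigma$.
\end{enumerate}

Replacing $X$ by $\Sigma^{-1/2}X$ and $Y$ by $Y/\sigma$, we assume that $\Sigma=\bI$ and $\sigma=1$. The estimators are equivariant apart from the eigenvalue cut-off. The cut-off and the bounds in (a), (c) and (d) change only by constant factors, which affects none of the arguments. Put $a=\alpha/q$ and $b=\gamma/q$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. Constants $c,C>0$ may depend on the fixed quantities above and on $\alpha,\gamma,r,A$, while $C_p$ depends only on $p$. We always take $n$ large.

\begin{lem}\label{basic}
Assume (a)--(d) with $\alpha,\gamma\le r+1$, and let $\Sigma_i=\E(U_iU_i^\top|Z_i)$.
\begin{enumerate}[(i)]
\item $\|W_J\bg\|^2\le CnJ^{-2a}$ and $\|W_J\bmm\|^2\le CnJ^{-2b}$.
\item Let $Q$ be a projection depending only on $\bZ$. Given $\bZ$, the matrix $\bX^\top Q\bX$ has mean $\sum_iQ_{ii}\Sigma_i+\bmm^\top Q\bmm$, and each entry has variance at most $C(\rank Q+\|Q\bmm\|^2)$. Also $\E(\|\bU^\top Q\bg\|^2|\bZ)\le C\|Q\bg\|^2$.
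\item If $J\le c_0n$ with $c_0$ small, then $\bX^\top W_J\bX\succeq n\bI/2$ with probability at least $1-Ce^{-cn}$. Under (e), this also holds given $\bZ$.
\end{enumerate}
\end{lem}

\noindent{\bf Proof.} For (i), compare the least squares fit with a Taylor polynomial in each cube. For (ii), expand $\bX=\bmm+\bU$. Given $\bZ$, the rows of $\bU$ are independent and centered, with bounded fourth moments. Hence an entry of $\bU^\top Q\bU$ has variance at most $C\sum_{i,j}Q_{ij}^2=C\rank Q$, and $\E(\|\bU^\top v\|^2|\bZ)\le C\|v\|^2$ for any $v$ depending only on $\bZ$.

For (iii), split the observations in each cube into groups of size at most $N_0$, using at most $n/N_0+J$ groups in all. Fitting a polynomial in each group gives a residual projection $W'\preceq W_J$. Then $\bX^\top W'\bX$ is a sum of at most $n$ positive semidefinite matrices $F_j$. Given $\bZ$ they are independent, with $\E(\|F_j\|^2|\bZ)\le CN_0^2$. By (ii),
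\[
\sum_j\E(F_j|\bZ)\succeq\sum_i\Sigma_i-C(n/N_0+J)\bI\succeq\sum_i\Sigma_i-n\bI/8
\]
if $N_0$ is large and $c_0$ is small. Replacing $F_j$ by $F_j1\{\|F_j\|\le t\}$, for a large constant $t$, lowers the mean of the sum by at most $n\bI/8$. Apply Hoeffding's inequality to the entries of the truncated sum and of $\sum_i\Sigma_i$. Outside an event of probability $Ce^{-cn}$, the first is within $n/8$ of its conditional mean and the second is within $n/8$ of $n\bI$. $\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{known}.} In this proof let
\[
S=\bX^\top W_J\bX,\quad H=\bmm^\top W_J\bmm,\quad M^2=\tr H,\quad G=\|W_J\bg\|,
\]
and put $N=S-n\bI-H$. Lemma \ref{basic} gives $M^2\le Cn$ and
\begin{equation}\label{N}
\E\tr N\ge-CJ,\qquad \E\|N\|^2\le C(n+J^2)\le CnJ .
\end{equation}
When the cut-off is not active,
\begin{equation}\label{cond}
\E(\|\hat\beta_J-\beta\|^2|\bX,\bZ)=\tr S^{-1}+\|S^{-1}\bX^\top W_J\bg\|^2\le\frac{p+G^2}{\lambda_{\min}(S)} .
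\end{equation}
So the conditional risk never exceeds $Cn$, and the complement of $\cE_0=\{S\succeq n\bI/2\}$ contributes at most $Cne^{-cn}$ to the risk.

Let $\bar S=n\bI+H$. On $\cE_0$ we use the identity
\[
S^{-1}=\bar S^{-1}-\bar S^{-1}N\bar S^{-1}+\bar S^{-1}NS^{-1}N\bar S^{-1}.
\]
The eigenvalues of $H$ lie in $[0,Cn]$. Therefore $n^2\tr\bar S^{-1}\le np-2cM^2$ and $\|n^2\bar S^{-2}-\bI\|\le2M^2/n$. Since $2M^2\|N\|/n\le cM^2+C\|N\|^2/n$, it follows that on $\cE_0$
\[
n^2\tr S^{-1}\le np-cM^2-\tr N+C\|N\|^2/n .
\]
On the same event,
\[
n^2\|S^{-1}\bX^\top W_J\bg\|^2\le8M^2G^2+8\|\bU^\top W_J\bg\|^2 .
\]
Add the two bounds and take expectations on $\cE_0$. By the Cauchy--Schwarz inequality, $\E(|\tr N|;\cE_0^c)$ is exponentially small. Hence (\ref{N}) gives
\[
n^2\E\|\hat\beta_J-\beta\|^2-np\le CJ+C\E G^2+\E\{M^2(8G^2-c)_+\}.
\]
Lemma \ref{basic}(i) turns this into (\ref{finite}), after decreasing $c_0$ if necessary.

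Next, comparing exponents shows that
\[
n\rho_n=\max\big\{n^{1/(2a+1)},\ \min(n^{1/(2a)},\,n^{2/(2a+2b+1)})\big\}=o(n).
\]
For the stated $J$ we thus have $J^{-2a}\le J/n$. If $J\ge C_0n^{1/(2a)}$ with $C_0$ large, the last term of (\ref{finite}) vanishes. Otherwise $J\ge n^{2/(2a+2b+1)}$, and that term is at most $nJ^{-2a-2b}\le J/n$. This proves the rate. In each zone this $J$ also satisfies $nJ^{-2a-2b}\to0$.

Finally, let $J=o(n)$ and $nJ^{-2a-2b}\to0$. Then $S/n\to\bI$ in probability by (\ref{N}) and Lemma \ref{basic}(i). Moreover,
\[
\bX^\top W_J(\bg+\be)-\bU^\top\be=-\bU^\top P_J\be+\bmm^\top W_J\be+\bX^\top W_J\bg
\]
has second moment at most $C(J+nJ^{-2b}+nJ^{-2a}+n^2J^{-2a-2b})=o(n)$. The central limit theorem for $n^{-1/2}\bU^\top\be$ completes the proof. $\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{unknown}.} We have $u_l\ge k_l^{-1/2}$ and $\omega_l^2\hat s_l\le6pk_l$. So a kept level satisfies $\|S^{-1/2}\omega_lT_l\|^2\le C\hat\sigma^2k_l(\log n)/n$. Since $V\succeq S$ and $\sum_l\sqrt{k_l}\le C\sqrt n/\log n$, whenever the cut-off is not active we get
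\begin{equation}\label{close}
\|\hat\beta_{\rm ad}-\tilde\beta\|^2\le\frac{C\hat\sigma^2}{\lambda_{\min}(S)\log n}.
\end{equation}
Also $\E(\hat\sigma^2|\bX,\bZ)\le1+\|W\bg\|^2/(d-p)\le2$. Thus $\hat\beta_{\rm ad}-\tilde\beta=o_P(n^{-1/2})$, and (i) follows from Theorem \ref{known} with $J=2^{Lq}$.

For (ii) we condition on $\bZ$ throughout. All bounds are uniform in $\bZ$.

\medskip
\emph{Step 1: notation.} Let $M_l=\|Q_l\bmm\|$, $G_l=\|Q_l\bg\|$, $M=\|W\bmm\|$, $G=\|W\bg\|$ and $s_l=\tr S_l$. By Lemma \ref{basic},
\begin{equation}\label{levels}
M_l^2\le Cnk_l^{-2b},\quad G_l^2\le Cnk_l^{-2a},\quad \E s_l=pd_l+M_l^2,\quad \Var s_l\le C\E s_l .
\end{equation}
The first two bounds, with $l=L$, also hold for $M$ and $G$. Let $l_*$ be the first level at which $k_l$ is at least
\[
n^{1/(2a+1)}\ \text{(zone I)},\quad (n^2/\log n)^{1/(2a+2b+1)}\ \text{(zone II)},\quad C_0n^{1/(2a)}\ \text{(zone III)}.
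\]
The constant $C_0\ge1$ is chosen at the end, and no constant $C$ below depends on it. Write $k_*=k_{l_*}$, so that $n^c\le k_*\le n^{1-c}$. Levels $l\le l_*$ are called low and the others high, and $\sum'$ denotes a sum over the high levels. Put
\[
\mu_l=\min(M_l^2,k_l),\qquad \Gamma=M^2+{\sum}'\mu_l,\qquad G_*^2=nk_*^{-2a}.
\]
Let $\kappa=k_*\log n$ in zone II and $\kappa=k_*$ otherwise, and let $\tau^2=\kappa+\Gamma G_*^2$. Then $\Gamma=o(n)$, $G_*^2\le k_*$ and $G+\sum'G_l\le CG_*$. We shall prove that
\begin{equation}\label{goal}
n^2\E\|\hat\beta_{\rm ad}-\beta\|^2\le np-\Gamma/2+C\tau^2 .
\end{equation}
This implies (ii). In zones I and II we have $\Gamma G_*^2\le Cn^2k_*^{-2a-2b}\le C\kappa$. In zone III we have $G_*^2\le C_0^{-2a}$, so $C\Gamma G_*^2\le\Gamma/2$ for large $C_0$. In every zone $\kappa=O(n\rho_n^{\rm ad})$.

Let $\cG$ be the $\sigma$-field generated by $\bX,\hat\sigma,R_0,\ldots,R_L$. Given $\bX$, the variables $(d-p)\hat\sigma^2$ and $R_l$ are noncentral chi-square. They have $d-p$ and $d_l-\rank S_l$ degrees of freedom, and noncentralities at most $G^2$ and $G_l^2$. They depend only on components of $\be$ orthogonal to the columns of $W\bX$ and of all the $Q_l\bX$. Hence, given $\cG$, the vectors $\bX^\top W\be$ and $\bX^\top Q_l\be$ are independent and centered normal, with covariances $S$ and $S_l$. The quantities $\omega_l$, $u_l$ and $V$ are $\cG$-measurable.

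\medskip
\emph{Step 2: a good event.} Fix $\nu\in(0,1/8)$ with $2\nu<\min(a,b)$ and $n^{4\nu}\le k_*$. Let $\delta=\|\hat\Sigma-\bI\|+|\hat\sigma^2-1|$ and
\[
\cE_0=\{S\succeq n\bI/2\},\qquad \cE=\cE_0\cap\{\delta\le n^{-2\nu},\ \|\bU\|^2\le2pn\}\in\cG .
\]
For a random vector $x$ write $\|x\|_\cE^2=\E(\|x\|^2;\cE)$ and $\|x\|_\cG^2=\E(\|x\|^2|\cG)$. By Lemma \ref{basic}(ii) and the chi-square law, on $\cE_0$ the variable $\delta$ is at most $C(M^2+G^2)/n=o(n^{-2\nu})$ plus a term with second moment at most $C/n$. Therefore
\begin{equation}\label{delta}
\|\delta\|_\cE\le C(M^2+G^2+\sqrt n)/n,\qquad \PP(\cE_0\setminus\cE)\le Cn^{4\nu-1}\le Ck_*/n .
\end{equation}
Let $\theta=S^{-1}\bX^\top W\bg$ be the conditional bias of $\tilde\beta$. Then
\begin{equation}\label{theta}
n^2\E(\|\theta\|^2;\cE_0)\le C(M^2+1)G^2\le C\tau^2 .
\end{equation}
By (\ref{cond}), (\ref{close}) and Lemma \ref{basic}(iii), the contribution of $\cE_0^c$ to the risk is exponentially small. On $\cE_0$, the risk given $\cG$ is at most $C(1+\hat\sigma^2)/n+2\|\theta\|^2$. We have $\E\{(\hat\sigma^2-3)_+;\cE_0\}\le C/n$, by the inequality
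\begin{equation}\label{plus}
(x-t)_+\le x^2/(4t),\qquad t>0 .
\end{equation}
So $\cE^c$ contributes at most $C\tau^2$ to the left side of (\ref{goal}).

From now on we work on $\cE$. There $|\hat s_l-s_l|\le2\delta s_l$ and $|\hat\sigma^{-2}-1|\le2\delta$, and consequently
\begin{equation}\label{omega}
\omega_l\ge\omega_l^\circ:=\min(1,3pk_l/s_l),\qquad \omega_ls_l\le12pk_l .
\end{equation}
A kept level has $\|T_l\|^2\le2As_l\log(e/u_l)$, and any other level has $\|T_l\|^2\ge\frac12As_l\log(e/u_l)$. If $\omega_l<1$, then $u_l=1$. Finally, $s_l\le2M_l^2+4pn$, which is at most $Cn$ at all levels and at most $5pn$ at high levels.

\medskip
\emph{Step 3: decomposition.} Write $T_l=\theta_l+\zeta_l$, where
\[
\theta_l=\bX^\top Q_l\bg-S_l\theta,\qquad \zeta_l=\bX^\top Q_l\be-S_lS^{-1}\bX^\top W\be .
\]
Given $\cG$, the vector $\zeta_l$ is $N(0,S_l+S_lS^{-1}S_l)$. Let $D_l=T_l1\{l\text{ kept}\}$ at low levels and $D_l=-T_l1\{l\text{ not kept}\}$ at high levels. Put $V_0=\sum_{l\le l_*}\omega_lS_l$, so that $\|V_0\|\le Ck_*$. Then
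\begin{equation}\label{decomp}
\hat\beta_{\rm ad}-\beta=\zeta+\theta_*+V^{-1}\sum_l\omega_lD_l,
\end{equation}
where $\theta_*=\theta+V^{-1}\sum'\omega_l\theta_l$ and
\[
\zeta=V^{-1}\Big\{(\bI+V_0S^{-1})\bX^\top W\be+{\sum}'\omega_l\bX^\top Q_l\be\Big\}.
\]

We have $\|\omega_lM_l\|_\cE^2\le C\mu_l$. This is trivial if $M_l^2\le k_l$. Otherwise it follows from (\ref{omega}) and $\omega_l^2M_l^2\le2\omega_ls_l+2\|Q_l\bU\|^2$. At high levels we therefore get $\|\omega_l\bX^\top Q_l\bg\|_\cE\le C(\sqrt\Gamma+1)G_l$. By (\ref{theta}) and (\ref{omega}), $\sum_l\|\omega_lS_l\theta\|_\cE\le Ck_L\|\theta\|_\cE\le C\tau$. Hence
\begin{equation}\label{bias}
{\sum}'\|\omega_l\theta_l\|_\cE\le C\tau,\qquad n\|\theta_*\|_\cE\le C\tau .
\end{equation}

\medskip
\emph{Step 4: the main term.} We show that
\begin{equation}\label{main}
n^2\|\zeta\|_\cE^2\le np-\{1-o(1)\}\Gamma+Ck_* .
\end{equation}
Since $\omega_l^2\le\omega_l$, we have $\Cov(\zeta|\cG)\preceq V^{-1}(V+V_0+V_0S^{-1}V_0)V^{-1}$. Thus $\|\zeta\|_\cG^2\le\tr V^{-1}+Ck_*/n^2$. Define
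\[
F=S+{\sum}'\omega_l^\circ S_l-n\bI=(S-d\bI)+{\sum}'(\omega_l^\circ S_l-d_l\bI)-\sum_{l\le l_*}d_l\bI .
\]
On $\cE$ we have $V\succeq n\bI+F\succeq n\bI/2$. The polynomial $1-x+2x^2$ is positive everywhere, and it is at least $1/(1+x)$ for $x\ge-1/2$. Therefore
\[
n^2\E(\tr V^{-1};\cE)\le np-\E\tr F+2\E\|F\|^2/n .
\]

First, $\E\tr(\omega_l^\circ S_l)=\E\min(s_l,3pk_l)\ge pd_l+\mu_l-C$. Indeed, if $\E s_l\le\frac52pk_l$, then (\ref{levels}) and (\ref{plus}) give $\E(s_l-3pk_l)_+\le C$. Otherwise they give $\E(2pk_l-s_l)_+\le C$, and $2pk_l\ge pd_l+\mu_l$. As $L\le C\log n\le k_*$, we get $\E\tr F\ge\Gamma-Ck_*$.

Second, $\E\|\omega_l^\circ S_l-d_l\bI\|^2\le C(\mu_l^2+k_l)$. If $M_l^2>k_l$, this holds because the norm is at most $Ck_l$. Otherwise it follows from Lemma \ref{basic}(ii) and $\|(1-\omega_l^\circ)S_l\|\le(s_l-3pk_l)_+\le|s_l-pd_l|$. Also $\E\|S-d\bI\|^2\le C(M^4+n)$. By Minkowski's inequality, $\E\|F\|^2\le C(\Gamma^2+n+k_*^2)$. Since $\Gamma=o(n)$, (\ref{main}) follows.

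\medskip
\emph{Step 5: high levels.} Here $\tr\Cov(\zeta_l|\cG)\le11ps_l$. Considering which of $\|\theta_l\|$ and $\|\zeta_l\|$ is larger, we find
\[
\|D_l\|\le2\|\theta_l\|+2\|\zeta_l\|\,1\{\|\zeta_l\|^2\ge As_l\log(e/u_l)/8\}.
\]
Let $\eta\in(0,1)$; it will be chosen to depend only on $p$. Since $\E(\chi_p^2;\chi_p^2\ge z)\le C_pe^{-z/4}$, for all $A$ above a bound depending only on $p$ and $\eta$ we have
\begin{equation}\label{Dhigh}
\|D_l\|_\cG\le2\|\theta_l\|+\eta\sqrt{s_l}\,u_l .
\end{equation}

On $\cE$ we have $k_lu_l\le2|s_l-pd_l|+2|R_l-d_l|+\sqrt{k_l}+Ck_l\delta$. If $M_l^2+G_l^2\le k_l$, then $s_l$, and $R_l$ given $\bX$, have variances at most $Ck_l$. Their means are within $M_l^2$ of $pd_l$ and within $G_l^2+p$ of $d_l$, respectively. If $M_l^2+G_l^2>k_l$, we use $u_l\le1$. In both cases, with $x=2\Gamma+CG_*^2$,
\[
\|u_l\|_\cE\le\min(1,x/k_l)+Ck_l^{-1/2}+C\|\delta\|_\cE .
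\]
As $k_{l+1}\ge2k_l$, summing two geometric series gives $\sum_l\sqrt{k_l}\min(1,x/k_l)\le7\sqrt x$. By (\ref{delta}) and $k_L=o(n)$, we also have $\sum_l\sqrt{k_l}\|\delta\|_\cE=o(M+G+1)$. Hence $\sum'\sqrt{k_l}\|u_l\|_\cE\le11\sqrt\Gamma+C\sqrt{k_*}$. Together with (\ref{omega}), (\ref{bias}) and (\ref{Dhigh}), this gives
\begin{equation}\label{high}
{\sum}'\|\omega_lD_l\|_\cE\le C_p\eta\sqrt\Gamma+C\tau .
\end{equation}

\medskip
\emph{Step 6: low levels.} We show that
\begin{equation}\label{low}
\sum_{l\le l_*}\|\omega_lD_l\|_\cE\le C\tau .
\end{equation}
In zone II this follows at once from $\|\omega_lD_l\|^2\le Ck_l\log n$. In the other zones we use
\[
\|\omega_lD_l\|\le CB_l+\|\omega_lS_l\theta\|+\|\omega_l\zeta_l\|,
\]
where
\[
B_l^2=\min\big\{\|\bX^\top Q_l\bg\|^2,\ \min(s_l,k_l)\log(e/u_l)\big\}.
\]
The terms $\omega_lS_l\theta$ were summed in Step 3, and $\|\omega_l\zeta_l\|_\cE^2\le Ck_l$. Write $k=k_l$, $x=\min(M_l,G_l)$ and $y=\max(M_l,G_l)$. We claim that
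\begin{equation}\label{claim}
\|B_l\|_\cE^2\le Ck\log(e+x).
\end{equation}
In zone I we have $x^2\le M_l^2\le C(k_*/k_l)^{2b}$, and in zone III we have $x^2\le G_l^2\le C(k_*/k_l)^{2a}$. So the claim gives $\sum_{l\le l_*}\|B_l\|_\cE\le C\sum_{l\le l_*}\{k_l(1+l_*-l)\}^{1/2}\le C\sqrt{k_*}$, which proves (\ref{low}).

To prove (\ref{claim}), note that $B_l^2\le k\log(ek)$ always. We may therefore assume that $k$ is large and $x^2\le k^\nu$, and we may ignore events of probability $O(k^{-1/2})$. Next, $\E\|\bX^\top Q_l\bg\|^2\le y^2(x^2+p)$, so we may assume that $y^2>k^{1-\nu}$. There are three cases.
\begin{itemize}
\item Suppose $y=M_l$. By (\ref{levels}) and Chebyshev's inequality, $s_l-pd_l\ge y^2/4$ except with probability $C(k+y^2)/y^4=O(k^{-1/2})$.
\item Suppose $y=G_l$ and $d_l\le k^{3/4}$. Then $\E B_l^2\le(pd_l+x^2)\log(ek)\le Ck$, and the claim holds.
\item Suppose $y=G_l$ and $d_l>k^{3/4}$. By Lemma \ref{basic}(ii) and Markov's inequality, $S_l\succeq d_l\bI/2$ and $\|\bX^\top Q_l\bg\|^2\le y^2d_l/4$, except with probability $O(k^{-1/2})$. The noncentrality of $R_l$ is then $y^2-\|S_l^{-1/2}\bX^\top Q_l\bg\|^2\ge y^2/2$. By Chebyshev's inequality, $R_l-d_l\ge y^2/4$ except with probability $O(k^{-1/2})$.
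\end{itemize}
On $\cE$ we have $k\delta\le k^{1-2\nu}\le k^{-\nu}y^2$. In the first and third cases it follows that $u_l\ge u^\circ:=\min\{1,y^2/(8k)\}$ outside the ignored events. Therefore
\[
\|B_l\|_\cE^2\le Ck+\min\{y^2(x^2+p),\ k\log(e/u^\circ)\}.
\]
Either $y^2(x^2+p)\le k$ or $1/u^\circ\le8(x^2+p)$. This proves (\ref{claim}).

\medskip
\emph{Step 7: cross terms.} Since $\theta_*$ is $\cG$-measurable, $\E(\zeta^\top\theta_*|\cG)=0$. It remains to bound
\[
\Xi_l=n^2\big|\E(\zeta^\top V^{-1}\omega_lD_l\,|\,\cG)\big| .
\]
Given $\cG$, the pair $(\zeta,\zeta_l)$ is jointly normal and $D_l$ is a function of $\zeta_l$. Direct calculation gives $\Cov(\zeta,\zeta_l|\cG)=H_lS_l$, where
\[
H_l=V^{-1}\big\{(\omega_l1\{l>l_*\}-1)\bI-V_0S^{-1}\big\}.
\]
As $\Cov(\zeta_l|\cG)\succeq S_l$, the regression of $\zeta$ on $\zeta_l$ has covariance at most $H_lS_lH_l^\top$. The Cauchy--Schwarz inequality now yields
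\[
\Xi_l\le2n\|H_l\|_{\rm op}\sqrt{s_l}\,\|\omega_lD_l\|_\cG .
\]
Always $\|H_l\|_{\rm op}\le4/n$. At a high level with $\omega_l=1$ we have the better bound $\|H_l\|_{\rm op}\le Ck_*/n^2$. There are again three cases.
\begin{itemize}
\item Suppose $\omega_l=1$. Then $s_l\le12pk_l$, and $\Xi_l\le C\sqrt{k_*}\|\omega_lD_l\|_\cG$ at both low and high levels. By (\ref{high}) and (\ref{low}), these terms have total expectation at most $\eta\Gamma+C\tau^2$ on $\cE$.
\item Suppose $\omega_l<1$ and the level is low. Then $u_l=1$, so $\|D_l\|^2\le Cs_l$ and $\Xi_l\le Ck_l$. These terms sum to at most $Ck_*$.
\item Suppose $\omega_l<1$ and the level is high. Since $\|\theta\|^2\le2G^2/n$, we have $\|\theta_l\|\le\sqrt{s_l}G_l+s_l\|\theta\|\le C\sqrt{s_l}G_*$. By (\ref{omega}) and (\ref{Dhigh}), $\Xi_l\le(CG_*+C_p\eta)k_l$. This case requires $s_l>3pk_l$. Now $k_l\PP(s_l>3pk_l)\le\mu_l+C$, trivially if $M_l^2>k_l$ and by Chebyshev's inequality otherwise. So the total expectation is at most $(CG_*+C_p\eta)(\Gamma+C\log n)\le C_p\eta\Gamma+C\tau^2$, where we used $CG_*\Gamma\le\eta\Gamma+C\Gamma G_*^2$.
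\end{itemize}

Expand the square in (\ref{decomp}), and use (\ref{bias}), (\ref{main}), (\ref{high}), (\ref{low}) and the bounds on $\Xi_l$. We obtain
\[
n^2\|\hat\beta_{\rm ad}-\beta\|_\cE^2\le np-\{1-o(1)-C_p\eta\}\Gamma+C\tau^2 .
\]
Choose $\eta$ with $C_p\eta\le1/4$, which fixes $A_p$. With Step 2, this proves (\ref{goal}). $\Box$

\bigskip
The lower bounds use the van Trees inequality, which is the standard tool of second-order minimax theory. We combine it with a form of the identity of Brown (1971) between Fisher information and Bayes risk. For a finitely supported prior $\Pi$ on pairs $(g,m)$, put $\bR=\bg+\be$ and
\[
\mathcal R(\Pi)=\E\big\|\bX^\top\bg-\E(\bX^\top\bg\,|\,\bZ,\bX,\bR)\big\|^2 .
\]
From here on $Z$, $U$ and $\varepsilon$ are as in $\cP_0$, and expectations include the prior.

\begin{lem}\label{vt}
Let $\beta$ be independent of $(g,m)$, with a fixed smooth density $w$ that is supported in the ball of (d) and has $C_w=\int\|\nabla w\|^2/w<\infty$. Then every estimator satisfies
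\[
n^2\E\|\bar\beta-\beta\|^2-np\ge\mathcal R(\Pi)-\E\|\bmm\|^2-C_w .
\]
\end{lem}

\noindent{\bf Proof.} Integrate out $(g,m)$. The law of $(\bZ,\bX)$ does not involve $\beta$. Given $(\bZ,\bX)$, we have $\bY=\bX\beta+\bR$, where $\bR$ follows a finite mixture of normal laws with identity covariance that does not involve $\beta$. The score for $\beta$ is therefore $\bX^\top\E(\be|\bZ,\bX,\bR)$. Since $\be=\bR-\bg$, the Fisher information has trace
\[
\E\|\bX^\top\be\|^2-\mathcal R(\Pi)=np+\E\|\bmm\|^2-\mathcal R(\Pi).
\]
The van Trees inequality (Gill and Levit, 1995) states that $\E\|\bar\beta-\beta\|^2$ is at least $p^2$ divided by the sum of this trace and $C_w$. Now use $1/(1-x)\ge1+x$ for $x<1$. $\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{lower}.} Let $k\le n$ be a $q$th power. Fix a nonzero smooth function $\phi$ with values in $[0,1]$ and support inside the unit cube. Let $\phi_1,\ldots,\phi_k$ be its copies of the same height on the $k$ subcubes. For independent random signs $\xi_j$, put
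\[
f=\sqrt{k/n}\sum_j\xi_j\phi_j,\qquad g=hf,\qquad m=(tf,0,\ldots,0)^\top .
\]
Priors that use the same signs in two nuisance functions are due to Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). There is $c_*>0$ such that condition (c) holds whenever
\begin{equation}\label{feasible}
h^2\le c_*nk^{-1-2a},\qquad t^2\le c_*nk^{-1-2b}.
\end{equation}
Let $v_j^2=(k/n)\sum_i\phi_j(Z_i)^2$. Then $\E v_j^2=c_\phi:=\int\phi^2\le1$ and $\E v_j^4\le2$. In particular, $\E\|\bg\|^2\le kh^2$ and $\E\|\bmm\|^2\le kt^2$.

\medskip
\emph{Zone I.} Take $t=0$, $h=1$ and the largest $k$ allowed by (\ref{feasible}), so that $k\asymp n^{1/(2a+1)}$. Now $\bX$ is independent of $(\bZ,\bg,\bR)$, and hence
\[
\mathcal R(\Pi)=p\sum_j\E\{v_j^2\Var(\xi_j|\bZ,\bR)\}.
\]
Given $\bZ$, the sign $\xi_j$ is seen only through $v_j\xi_j+N(0,1)$. By the Paley--Zygmund and Markov inequalities, $v_j^2\in[c_\phi/2,C]$ with probability at least $c$. Each summand is thus at least $c$, and Lemma \ref{vt} gives $n\Delta_n\ge ck$.

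\medskip
\emph{A two-component prior.} For $t,h>0$, call the prior above $\Pi_1$. Let $\Pi_0$ be the prior in which the smaller of $t$ and $h$ is replaced by zero, with $t$ replaced in case of a tie. Put $x=kt^2h^2$ and $\pi=\frac12e^{-24x}$. Draw a label $\Theta\in\{0,1\}$ with $\PP(\Theta=1)=\pi$, and then draw $(g,m)$ from $\Pi_\Theta$. The unequal weights play the role of the constrained risk inequality of Brown and Low (1996).

The first coordinate of $\bX^\top\bg$ equals $\Theta th\sum_jv_j^2$ plus the first coordinate of $\bU^\top\bg$. The latter has second moment at most $kh^2$. So the resulting prior $\Pi$ satisfies
\begin{equation}\label{R}
\mathcal R(\Pi)\ge\frac12\E\Big\{t^2h^2\Big(\sum_jv_j^2\Big)^2\Var(\Theta|\bZ,\bX,\bR)\Big\}-kh^2 .
\end{equation}

Given $\bZ$, let $\Lambda$ be the likelihood ratio of $(\bX,\bR)$ under $\Pi_1$ against $\Pi_0$, and let $\E_1,\E_0$ be the corresponding expectations. Project $\bR$ and the first column of $\bX$ on the direction of $(\phi_j(Z_i))_{i\le n}$. Put $v=v_j\max(t,h)$ and $v'=v_j\min(t,h)$. In a suitable order, the two projections $(y,y')$ equal $\xi_j(v,v')$ plus standard normal noise under $\Pi_1$, and $\xi_j(v,0)$ plus standard normal noise under $\Pi_0$. Hence $\Lambda$ is a product of the independent factors
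\[
\Lambda_j=e^{-v'^2/2}\{\cosh(v'y')+\tanh(vy)\sinh(v'y')\}.
\]
Since $\E_0\tanh^2(vy)\le\min\{1,v^2(1+v^2)\}\le2v^2$, we get
\[
\E_0\Lambda_j^2=\cosh(v'^2)+\sinh(v'^2)\,\E_0\tanh^2(vy)\le e^{v'^4/2}(1+2v^2v'^2)\le e^{3t^2h^2v_j^4}.
\]
By the Chebyshev and Markov inequalities, the event
\[
\Big\{\sum_jv_j^2\ge c_\phi k/2,\ \sum_jv_j^4\le8k\Big\}
\]
has probability at least $1/2$. On this event $\E_1\Lambda=\E_0\Lambda^2\le e^{24x}$, and Jensen's inequality gives
\[
\E\{\Var(\Theta|\bZ,\bX,\bR)\,|\,\bZ\}=\pi(1-\pi)\,\E_1\frac1{1-\pi+\pi\Lambda}\ge\frac\pi3 .
\]
Let $\Delta^{(i)}$ be the worst-case inflation of $\bar\beta$ over all admissible $\beta$ and all $(g,m)$ in the support of $\Pi_i$. By (\ref{R}) and Lemma \ref{vt}, with $c_1=c_\phi^2/48$,
\begin{equation}\label{two}
np\{(1-\pi)\Delta^{(0)}+\pi\Delta^{(1)}\}\ge c_1\pi kx-k(t^2+h^2)-C_w .
\end{equation}

\medskip
\emph{Zones II and III.} Here $b<a+1/2$ and $n\rho_n=\min(n^{1/(2a)},n^{2/(2a+2b+1)})$. Let $k$ be the largest $q$th power below $c_2n\rho_n$, with $c_2$ small. With $c_3=c_1e^{-24}/8$, take
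\[
t^2=\min(c_3,\,c_*nk^{-1-2b}),\qquad h^2=1/(kt^2).
\]
Then $x=1$ and $c_1\pi=4c_3$. The condition on $h$ in (\ref{feasible}) reads
\[
1\le\min(c_*c_3nk^{-2a},\ c_*^2n^2k^{-1-2a-2b}),
\]
and it holds when $c_2$ is small. Since $4b<2a+2b+1$, we have $nk^{-2b}\to\infty$ and so $h\to0$. The right side of (\ref{two}) is therefore at least $c_3k$ for large $n$. Both $\Delta^{(0)}$ and $\Delta^{(1)}$ are at most $\Delta_n(\bar\beta,\cP_0(\alpha,\gamma))$, and the theorem follows. $\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{lower-ad}.} We use (\ref{two}) with equality in both parts of (\ref{feasible}), so that $x=c_*^2n^2k^{-1-2a-2b}$. For a small $c_4>0$, let $k$ be the smallest $q$th power with $x\le c_4\log n$. Then
\[
k\asymp(n^2/\log n)^{1/(2a+2b+1)},\qquad kx\asymp n\rho_n^{\rm ad}(\alpha,\gamma),\qquad \pi\ge n^{-24c_4}/2 .
\]
If $\gamma\ge\alpha$, then $t\le h$ and $m=0$ under $\Pi_0$. Otherwise $g=0$ under $\Pi_0$. In either case the laws in the support of $\Pi_0$ belong to $\cP_0(\alpha',\gamma')$.

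By (\ref{rate}), $\rho_n(\alpha',\gamma')$ is smaller than $\rho_n(\alpha,\gamma)$ by a power of $n$. Since $|a-b|<1/2$, the exponent $2/(2a+2b+1)$ exceeds both $1/(2a+1)$ and $1/(2b+1)$, so $t$ and $h$ are also polynomially small. Hence there is $c_5>0$, not depending on $c_4$, such that for large $n$
\[
np\,(\Delta^{(0)})_++k(t^2+h^2)+C_w\le kn^{-c_5}.
\]
Choose $c_4<c_5/24$. Dividing (\ref{two}) by $\pi$ gives $np\,\Delta^{(1)}\ge c_1kx-o(k)$. The laws in the support of $\Pi_1$ belong to $\cP_0(\alpha,\gamma)$, which completes the proof. $\Box$

\end{document}
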